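# On Mind Changes and Teams in Learning Recursively Enumerable Languages from Good Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner that receives a finite sample containing good examples may have to answer with a single conjecture, or may revise its conjecture on that same sample. We determine what such revisions are worth.

A class of recursively enumerable languages is learnable from good informant examples with at most $n$ mind changes iff it is a union of $n+1$ classes that are behaviourally correctly identifiable from informant. This holds iff a single randomized conjecture can be made correct with probability greater than $1/(n+2)$. In these statements the good examples need only exist. They can be made computable, in a class comprising hypothesis space, if $n=0$ or if the class satisfies a mild side condition. It suffices, for instance, that the class omits the set of all natural numbers or contains only infinite languages.

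For classes of infinite languages, limit identification from computable good text examples has exactly the power of identification from text with the halting problem as an oracle. Within this range, team size gives no bound on the number of mind changes. We also answer the three questions with which Jain, Lange and Nessel concluded their study of these models.

*Keywords:* Inductive Inference, Good Examples, Mind Changes, Team Learning.

## 1 Introduction

In Gold's model [9], a learner watches an unending presentation of a language and must settle on a correct grammar. In learning from *good examples*, a teacher selects finitely many examples of the target, and the learner must succeed on every correct finite sample that includes them. Freivalds, Kinber and Wiehagen [7] introduced this model for functions, and Lange, Nessel and Wiehagen [14] carried it over to recursive languages. The same requirement on supersets defines collusion-free teaching [10,12].

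Jain, Lange and Nessel [11] studied the model for recursively enumerable (r.e.) languages. Their learners either make one conjecture (*finite* identification) or revise it finitely often (*limit* identification). They showed that revising can help, and compared both criteria with the standard ones through inclusions and separations. Three comparisons with behaviourally correct ($\mathit{Bc}$) learning remained open.

Behind these comparisons lies a more basic question. What does a learner gain by changing its mind when it receives no new data?

For informant examples, which may be positive or negative, the answer is exact: **each mind change is worth one member of a team** (Theorem 1). A team of $\mathit{Bc}$-learners succeeds if some member eventually makes only correct conjectures, and nobody has to know which member that is. A revising learner seems to face a harder task, since its *last* conjecture must be correct. Nevertheless, $n$ mind changes and a team of $n+1$ have the same power. So do a list of $n+1$ grammars and a single random conjecture that is correct with probability above $1/(n+2)$.

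This equivalence holds for all classes of r.e. languages if the good examples need only exist. In [11] they must be computable from a grammar. We meet that requirement for all classes when $n=0$, and for every $n$ when the class is *spoilable* (Definition 4). Every class becomes spoilable after removing at most one language, the set $N$ of natural numbers.

One consequence is a complete trade-off. With good informant examples that need only exist, the power of $n$ mind changes and success probability $p$ depends only on $\lfloor (n+1)/p\rfloor$ (Corollary 2). In Gold's model the corresponding question is intricate: for one mind change, the probabilities above $5/6$ already fall into infinitely many levels [5].

For text examples, which are positive, the picture is different. On classes of infinite languages, limit identification from good examples is equivalent to identification from text with the halting oracle (Theorem 2). Such a class may be learnable by a team of two and still admit no bound on the mind changes (Theorem 4).

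The three questions of [11] are answered as follows.

- $\mathit{InfBc}\subseteq\mathit{CInfGEx}$ holds (Corollary 1).
- The inclusion $\mathit{CInfGFin}\subseteq\mathit{InfBc}$ is an equality (Corollary 1).
- $\mathit{TxtBc}\subseteq\mathit{CTxtGEx}$ fails (Theorem 3), but holds for classes of infinite languages (Theorem 2).

The closest earlier results concern total functions. Finite identification from good examples was shown to equal $\mathit{Bc}$ in [7], which is the function analogue of our case $n=0$. Smith [19] established the team hierarchy, and Pitt [16] proved that it coincides with the probabilistic hierarchy. The voting argument in our Lemma 2 is Pitt's. We add a way to order the resulting conjectures so that the last one is correct. For text and learners that need not be computable, Charikar, Pabbaraju and Tewari [4] showed that lists of size $k$ correspond to unions of $k$ identifiable classes.

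The main technical step is a normal form (Lemma 3), which makes the teacher computable even when the class contains finite languages. For $n=0$ it yields a semantically conservative learner in the sense of [13]. The nearest normal form for informant known to us is Mohrin's [15], for weak monotonicity. The device of spoiling unwanted grammars comes from [11].

## 2 Preliminaries

We follow [17] for recursion theory. Let $\varphi$ be an acceptable programming system, $W_e$ the domain of $\varphi_e$, and $W_{e,s}$ the finite part of $W_e$ enumerated in $s$ steps. We call $e$ a *grammar* for $W_e$. The halting problem is $K$, and $\langle\cdot,\ldots,\cdot\rangle$ is a recursive coding of tuples. Finite sets are given by canonical indices, and $[0,u)=\{x\in N\mid x<u\}$.

A *hypothesis space* $\psi$ is a uniformly r.e. sequence $W^\psi_0,W^\psi_1,\ldots$. Its indices, the $\psi$-grammars, translate effectively into grammars. A class is *indexable* if it is the range of a hypothesis space. All our classes consist of r.e. languages. Unlike [11], we assume indexability only where we say so.

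The letters $\alpha,\beta,\gamma$ denote binary strings, and $\alpha\preceq\beta$ means that $\alpha$ is a prefix of $\beta$. The positions of the ones and zeros of $\alpha$, counted from 0, form $\mathrm{Pos}(\alpha)$ and $\mathrm{Neg}(\alpha)$. For $A\subseteq N$, let $A[m]$ be the string of the first $m$ values of its characteristic function. We write $\alpha\sqsubset A$, and call $\alpha$ a prefix of $A$, if $\alpha=A[|\alpha|]$.

### 2.1 Identification from text and from informant

A *text* for $L$ is an infinite sequence listing exactly the elements of $L$, with repetitions and pauses allowed. An *informant* for $L$ lists all numbers, each labelled by its membership in $L$. Finite initial segments of texts and informants are *text samples* $\sigma$ and *informant samples* $\tau$.

The numbers in $\sigma$ form $\mathrm{content}(\sigma)$. The positive and negative examples in $\tau$ form $\mathrm{Pos}(\tau)$ and $\mathrm{Neg}(\tau)$. Let $\mathrm{str}(\tau)$ be the longest binary string all of whose bits are specified by $\tau$. A binary string is also read as an informant sample, and a finite set as a text sample, in increasing order.

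A learner is a partial recursive map from samples to grammars. It *TxtEx-identifies* $L$ if, on every text for $L$, it converges to one grammar for $L$ [9]. It *TxtBc-identifies* $L$ if, on every text for $L$, it outputs grammars for $L$ on almost all initial segments [3]. Replacing texts by informants gives $\mathit{InfBc}$. The same symbols denote the collections of classes identifiable by a single learner. In $\mathit{TxtEx}[K]$ and $\mathit{TxtBc}[K]$ the learner has the oracle $K$.

We use the locking argument of Blum and Blum in the following form.

**Lemma 1** (cf. [2]). *If $M$ $\mathit{TxtBc}[K]$-identifies $L$, there is a $\sigma$ with content in $L$ such that $M$ outputs a grammar for $L$ on every extension of $\sigma$ with content in $L$.*

**Proof.** Otherwise, alternately extend to a sample on which $M$ fails and append the next entry of a fixed text for $L$. This gives a text on which $M$ fails infinitely often. $\square$

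## 3 Learning from good examples with bounded mind changes

**Definition 1.** A *revising machine* is an algorithm that, given one finite sample, emits a sequence of conjectures. Its *answer* is the last conjecture, if there is a last one. It makes *at most $n$ mind changes* if it never emits more than $n+1$ conjectures.

Let $G_p\subseteq L$ and $G_n\subseteq\overline L$ be finite. An informant sample $\tau$ *fits* $(G_p,G_n,L)$ if
$$G_p\subseteq\mathrm{Pos}(\tau)\subseteq L\quad\text{and}\quad G_n\subseteq\mathrm{Neg}(\tau)\subseteq\overline L.$$
A text sample $\sigma$ fits $(G_p,L)$ if $G_p\subseteq\mathrm{content}(\sigma)\subseteq L$. The subscripts stand for "positive" and "negative".

We first ask only that good examples exist.

**Definition 2.** $\mathcal L\in\mathit{InfGEx}$ iff there is a revising machine $M$ with the following property. Every $L\in\mathcal L$ has finite sets $G_p\subseteq L$ and $G_n\subseteq\overline L$ such that $M$ answers with a grammar for $L$ on every sample fitting $(G_p,G_n,L)$.

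In the class comprising model, a teacher must compute them.

**Definition 3** ([11]). $\mathcal L\in\mathit{CInfGEx}$ iff there are a hypothesis space $\psi$, recursive functions $G_p,G_n$ from $N$ to finite sets, and a revising machine $M$ such that

(a) every $L\in\mathcal L$ has a $\psi$-grammar;

(b) if $W^\psi_j=L\in\mathcal L$, then $G_p(j)\subseteq L$ and $G_n(j)\subseteq\overline L$;

(c) if $W^\psi_j=L\in\mathcal L$, then $M$ answers with a $\psi$-grammar for $L$ on every sample fitting $(G_p(j),G_n(j),L)$.

Using text samples and omitting $G_n$ gives $\mathit{TxtGEx}$ and $\mathit{CTxtGEx}$. A numerical subscript bounds the mind changes. Thus $\mathit{CInfGEx}_0$ is the finite identification criterion $\mathit{CInfGFin}$ of [11]. Its class preserving version $\mathit{PInfGFin}$ requires $\mathcal L$ to be exactly the range of $\psi$. Translating grammars shows $\mathit{CInfGEx}_n\subseteq\mathit{InfGEx}_n$, and likewise for the other criteria.

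Definition 3 demands nothing of $\psi$-grammars for languages outside $\mathcal L$. An unwanted grammar can therefore be spoiled by making it enumerate such a language, provided one is available.

**Definition 4.** $\mathcal L$ is *spoilable* iff there is a recursive function $z$ with $D\subseteq W_{z(D)}\notin\mathcal L$ for every finite set $D$.

A class is spoilable in each of the following cases.

- It omits $N$. Take $W_{z(D)}=N$.
- It contains only finitely many sets $[0,u)$. Take a sufficiently long interval. This covers all classes of infinite languages.
- It is a uniformly decidable family $L_0,L_1,\ldots$. Take $D\cup\{d+i\mid d+i\notin L_i\}$, where $d$ exceeds all elements of $D$.

The first two are the cases treated in Lemmas 3 and 4 of [11].

## 4 Results for good informant examples

Our main theorem identifies the number of conjectures with the size of a team. In (c) and (d), as in Definition 2, the good examples need only exist.

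**Theorem 1.** *Let $\mathcal L$ be a class of r.e. languages and $n\in N$. The following are equivalent.*

(a) *$\mathcal L\in\mathit{InfGEx}_n$.*

(b) *$\mathcal L$ is a union of $n+1$ classes in $\mathit{InfBc}$.*

(c) *Some algorithm maps informant samples to lists of $n+1$ grammars, and every $L\in\mathcal L$ has good examples such that, on each fitting sample, the list contains a grammar for $L$.*

(d) *Some coin-tossing algorithm makes at most one conjecture per informant sample, and every $L\in\mathcal L$ has good examples such that, on each fitting sample, it outputs a grammar for $L$ with probability greater than $1/(n+2)$.*

*If $n=0$ or $\mathcal L$ is spoilable, these are also equivalent to*

(e) *$\mathcal L\in\mathit{CInfGEx}_n$.*

The proof passes through the following notion.

**Definition 5.** An *$n$-ranking* is a partial recursive function $g(\alpha,k)$ of a binary string $\alpha$ and a number $k\le n$. It *succeeds* on $L$ iff there is a $k\le n$ such that, for almost all $m$,

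(a) $g(L[m],k)$ is defined and is a grammar for $L$, and

(b) $g(L[m],k')$ is undefined for all $k'>k$.

**Lemma 2.** *If $\mathcal L$ satisfies Theorem 1 (d), then some $n$-ranking succeeds on every $L\in\mathcal L$.*

**Proof.** Let $P$ be the coin-tossing algorithm and $\theta=1/(n+2)$. Write $\mu_\alpha(X)$ for the probability that $P$ outputs a member of $X$ on input $\alpha$. The grammars visibly refuted by $\beta$ form the set
$$R(\beta)=\{e\le|\beta|\mid W_{e,|\beta|}\cap\mathrm{Neg}(\beta)\ne\emptyset\}.$$
For $\alpha\preceq\beta$, let $r(\alpha,\beta)$ be the probability that $P$, on input $\alpha$, outputs a member of $R(\beta)$ within $|\beta|$ steps. This is a computable rational number, and it does not decrease when $\beta$ is extended. Let $v(\alpha,\beta)$ be a grammar, computed from $\alpha$ and $\beta$, for the r.e. set
$$\bigl\{x\ \big|\ \mu_\alpha(\{e\notin R(\beta)\mid x\in W_e\})>\theta\bigr\}.$$

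Given $\gamma$ and $k\le n$, take the longest $\alpha\preceq\gamma$ with $r(\alpha,\gamma)\ge k\theta$. Then take the shortest $\beta$ with $\alpha\preceq\beta\preceq\gamma$ and $r(\alpha,\beta)\ge k\theta$, and set $v_k(\gamma)=v(\alpha,\beta)$. If there is no such $\alpha$, then $v_k(\gamma)$ is undefined. Define
$$g(\gamma,k)=v_k(\gamma)\quad\text{if } v_k(\gamma)\text{ is defined},\ v_k(\gamma)\notin R(\gamma)\ \text{and}\ \mathrm{Pos}(\gamma)\subseteq W_{v_k(\gamma)},$$
and leave $g(\gamma,k)$ undefined otherwise. Then $g$ is partial recursive.

Fix $L\in\mathcal L$ and put $B=\{e\mid W_e\not\subseteq L\}$. The sets $R(L[m])$ increase to $B$. Hence, for each $\alpha\sqsubset L$, the numbers $r(\alpha,L[m])$ increase to $\mu_\alpha(B)$. Say that $\alpha$ *reaches* $k$ if one of these numbers is at least $k\theta$. Every prefix of $L$ reaches 0. Let $\ell\le n$ be the largest number reached by infinitely many prefixes of $L$.

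*Claim 1.* For almost all $m$, $v_\ell(L[m])$ is a grammar for $L$.

For almost all $\alpha\sqsubset L$, the grammars for $L$ have $\mu_\alpha$-mass greater than $\theta$, and
$$\mu_\alpha(B)\le(\ell+1)\theta .$$
The inequality follows from the maximality of $\ell$ if $\ell<n$, and from $\mu_\alpha(B)<1-\theta$ if $\ell=n$.

Take such an $\alpha$, and let $\alpha\preceq\beta\sqsubset L$ with $r(\alpha,\beta)\ge\ell\theta$. Then $\mu_\alpha(B\setminus R(\beta))\le\theta$, so $v(\alpha,\beta)$ enumerates nothing outside $L$. No grammar for $L$ belongs to $R(\beta)$, so $v(\alpha,\beta)$ enumerates all of $L$. Finally, the length of the $\alpha$ chosen for $v_\ell(L[m])$ tends to infinity with $m$. This proves the claim.

It follows that $g(L[m],\ell)$ is defined and correct for almost all $m$.

*Claim 2.* For each $k$ with $\ell<k\le n$, either $g(L[m],k)$ is a grammar for $L$ for almost all $m$, or it is undefined for almost all $m$.

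Only finitely many prefixes of $L$ reach $k$. So $v_k(L[m])$ is either always undefined or eventually equal to a fixed grammar $e$. In the latter case there are three possibilities.

- If $W_e=L$, both tests in the definition of $g$ are passed.
- If $W_e\not\subseteq L$, then $e\in R(L[m])$ for large $m$.
- If $L\not\subseteq W_e$, then $\mathrm{Pos}(L[m])\not\subseteq W_e$ for large $m$.

This proves the claim.

By the two claims, the largest $k$ for which $g(L[m],k)$ is almost always defined satisfies Definition 5. $\square$

A ranking does not tell a teacher how long a prefix of $L$ is needed. One might let a grammar guess the length, and stop enumerating whenever its guess awaits confirmation. But a stopped grammar describes a finite language, which may itself belong to $\mathcal L$ and must then be learned from the examples already chosen. The next lemma overcomes this by making every prefix sufficient for the language assigned to it.

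A *state* is a pair $(k,D)$ with $k\le n$ and $D$ finite. We order states by
$$(k,D)\le(k',D')\quad\text{iff}\quad k<k',\ \text{ or }\ k=k'\text{ and }D\subseteq D'.$$
Along a nondecreasing sequence of states, the first component becomes constant, and the sets then converge pointwise.

**Lemma 3.** *Let $g$ be an $n$-ranking. One can compute from $\alpha$ and $s$ a state $(k_s(\alpha),V_s(\alpha))$, nondecreasing in $s$, such that the limits $V(\alpha)=\lim_sV_s(\alpha)$ have these properties.*

(A) *$\alpha\sqsubset V(\alpha)$ for every $\alpha$.*

(B) *If $\alpha\preceq\beta\sqsubset V(\alpha)$, then $V(\beta)=V(\alpha)$.*

(C) *Every language on which $g$ succeeds is $V(\alpha)$ for some $\alpha$.*

**Proof.** Call a string *active* if it ends in 1. Initially, each $\alpha$ has the state $(0,\mathrm{Pos}(\alpha))$. Each active $\alpha$ also has a *bound* $u(\alpha)$, initially $|\alpha|$. At any time, a *guard* of an active $\alpha$ is an active proper prefix $\gamma$ of $\alpha$ with $u(\gamma)\ge|\alpha|$.

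The purpose of the bounds is the following. A string holds back the extensions it guards until it can take over their sets. If it waits forever, it holds back only finitely many strings.

Fix a recursive sequence $\alpha_0,\alpha_1,\ldots$ of active strings in which each occurs infinitely often. The subscript $s$ on a state refers to the beginning of stage $s$.

**Stage $s$.** Let $\alpha=\alpha_s$.

1. If no $g(\alpha,k)$ converges within $s$ steps, end the stage. Otherwise take the largest such $k$, and let $D=W_{g(\alpha,k),s}\cap[0,u(\alpha))$.
2. End the stage unless all of the following hold:
   - (i) $\alpha\sqsubset D$;
   - (ii) no proper prefix $\gamma$ of $\alpha$ has $\alpha\sqsubset V_s(\gamma)$;
   - (iii) every $\beta$ with $\alpha\preceq\beta\sqsubset D$ has a state $\le(k,D)$;
   - (iv) every guard $\gamma$ of $\alpha$ has $u(\gamma)>u(\alpha)$.
3. Now $\alpha$ *acts*. Give the state $(k,D)$ to every $\beta$ with $\alpha\preceq\beta\sqsubset D$.
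4. Raise $u(\alpha)$ to the least bound of a guard of $\alpha$. If there is no guard, raise it to a number greater than its old value and all bounds set at earlier stages.

**End stage $s$.**

The state of a string can be computed from the finite list of earlier actions. Once $m$ exceeds the elements of $D$ and all numbers and string lengths in that list, the state of $D[m]$ no longer depends on $m$. So (iii) is decidable and the construction is effective. By (iii), states never decrease. Every action strictly raises the bound of the acting string.

*Claim 1.* At every stage, $\gamma\sqsubset V_s(\gamma)$, and $\gamma\preceq\beta\sqsubset V_s(\gamma)$ implies that $\beta$ and $\gamma$ have the same state.

The first assertion is immediate. The second holds initially, since $\beta$ then extends $\gamma$ by zeros. Suppose $\alpha$ acts, and let $T=\{\beta\mid\alpha\preceq\beta\sqsubset D\}$. Let $\gamma\preceq\beta\sqsubset V_{s+1}(\gamma)$.

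If $\gamma\in T$, then $\beta\in T$, and both receive the state $(k,D)$. If $\gamma\notin T$, then $V_{s+1}(\gamma)=V_s(\gamma)$. In this case $\beta\in T$ would make $\gamma$ a proper prefix of $\alpha$ with $\alpha\sqsubset V_s(\gamma)$, contrary to (ii). So neither state changes, and the claim follows.

Passing to pointwise limits gives (A) and (B).

*Claim 2.* At every stage, if $\gamma$ is a guard of $\beta$, then $u(\beta)\le u(\gamma)$.

Initially there are no guards. Suppose $\alpha$ acts. Its new bound is at most the bound of each of its guards. Let $\beta$ be guarded by $\alpha$ after the action.

If the new bound is $u(\gamma)$ for a guard $\gamma$ of $\alpha$, then $\gamma$ already guarded $\beta$, so $u(\beta)\le u(\gamma)=u(\alpha)$. If $\alpha$ had no guard, then $u(\beta)$ is either $|\beta|$ or a bound set earlier, and again $u(\beta)\le u(\alpha)$. This proves the claim.

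It remains to prove (C). Let $g$ succeed on $L$, and assume for a contradiction that no $V(\gamma)$ equals $L$.

*Claim 3.* For each $\gamma$ and all sufficiently large $m$, the following holds for every $s$: if $L[m]\sqsubset V_s(\gamma)$, then $V_s(\gamma)=L$.

A point at which $V(\gamma)$ and $L$ differ also distinguishes $V_s(\gamma)$ from $L$ for almost all $s$. For each of the finitely many remaining $s$ with $V_s(\gamma)\ne L$, choose a point of difference. Any $m$ beyond all these points will do.

*Case 1: $L$ is finite.*

Then $L$ has finitely many active prefixes. Choose $m$ greater than all elements of $L$, and large enough for Claim 3 at each of these prefixes. The initial set of $L[m]$ is $L$. An action that gives $L[m]$ a state is performed by one of these prefixes, so its set is also $L$. Hence $V(L[m])=L$, a contradiction.

*Case 2: $L$ is infinite.*

Let $k^*$ and $m_0$ be such that Definition 5 holds with $k=k^*$ for all $m\ge m_0$. Suppose an active $\gamma\sqsubset L$ with $|\gamma|\ge m_0$ acted infinitely often. Its late actions would use the grammar $g(\gamma,k^*)$ for $L$, with bounds tending to infinity. This would give $V(\gamma)=L$. So each such $\gamma$ acts finitely often.

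Choose $m_1\ge m_0$ large enough for Claim 3 at all prefixes of $L$ shorter than $m_0$. Consider the active prefixes of $L$ that have length at most $m_1$ and act finitely often. Let $U$ be the maximum of $m_1$ and their final bounds. Let $\alpha$ be the shortest active prefix of $L$ with $|\alpha|>U$. We record two facts.

(F1) *Every active proper prefix $\gamma$ of $\alpha$ that acts finitely often has final bound at most $U$.*

For $|\gamma|\le m_1$ this holds by definition. Otherwise $m_1<|\gamma|\le U$. Then $U$ is the final bound of an active prefix of length at most $m_1$. That prefix eventually guards $\gamma$, and Claim 2 applies.

(F2) *No proper prefix $\gamma$ of $\alpha$ ever acts with a set $D'$ such that $\alpha\sqsubset D'$.*

For $|\gamma|<m_0$ this follows from the choice of $m_1$, since $D'$ is finite and $L$ is infinite. For $|\gamma|\ge m_0$, (F1) gives $D'\subseteq[0,U)$, whereas $\mathrm{Pos}(\alpha)$ contains $|\alpha|-1\ge U$.

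The string $\alpha$ acts finitely often. Let $u\ge|\alpha|$ be its final bound. At every sufficiently late stage devoted to $\alpha$, step 1 produces
$$k=k^*\quad\text{and}\quad D=L\cap[0,u).$$
We check step 2 at such a stage.

Condition (i) is clear. Condition (ii) follows from (F2), because the initial sets of proper prefixes of $\alpha$ omit $|\alpha|-1$. By (F1), every guard of $\alpha$ acts infinitely often. Its bound therefore tends to infinity, and (iv) holds at late stages.

For (iii), let $\alpha\preceq\beta\sqsubset D$. The initial state of $\beta$ is at most $(k^*,D)$. Suppose its current state $(k',D')$ was given by an action of $\gamma\preceq\beta$. Since $\alpha\preceq\beta\sqsubset D'$, (F2) yields $\alpha\preceq\gamma$. As $\gamma$ ends in 1 and $\gamma\sqsubset D$, we have $|\gamma|\le u$, and hence $\gamma\sqsubset L$.

By the choice of $m_0$, it follows that $k'\le k^*$, and that $D'\subseteq L$ if $k'=k^*$. Moreover, $\gamma$ equals $\alpha$ or is guarded by $\alpha$. By Claim 2,
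$$D'\subseteq[0,u(\gamma))\subseteq[0,u).$$
Thus $(k',D')\le(k^*,D)$, which proves (iii).

So $\alpha$ acts at arbitrarily late stages, a contradiction. $\square$

**Proof of Theorem 1.** Note that, given a computation that may produce a grammar, we can write down at once a grammar that waits for the result and then simulates it.

For (a)$\Rightarrow$(c), list such grammars for the first $n+1$ conjectures of the revising machine. For (b)$\Rightarrow$(c), list such grammars for the outputs of the $n+1$ learners on $\mathrm{str}(\tau)$. A sufficiently long prefix of the target supplies the good examples. For (c)$\Rightarrow$(d), choose a list entry uniformly at random.

Assume (d), and take $g$ from Lemma 2. On input $\tau$, run all computations $g(\mathrm{str}(\tau),k)$ in parallel. Emit a value whenever its $k$ exceeds those of all values emitted before. There are at most $n+1$ conjectures, and the last is correct whenever $\mathrm{str}(\tau)$ is a sufficiently long prefix of the target. This proves (a).

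For each $k\le n$, let the $k$-th learner output a grammar that waits for $g(\mathrm{str}(\tau),k)$ and simulates it. Every $L\in\mathcal L$ is $\mathit{InfBc}$-identified by one of these learners. This proves (b).

Since (e) implies (a), it remains to derive (e) from (d) when $n=0$ or $\mathcal L$ is spoilable. Apply Lemma 3 to $g$. Let $(\beta_j,\ell_j)$, $j\in N$, enumerate without repetition all pairs of the form $(\beta,k_s(\beta))$.

**Definition of $W^\psi_j$.**

1. Enumerate $V_s(\beta_j)$ for every $s$ with $k_s(\beta_j)=\ell_j$.
2. If $k_s(\beta_j)$ ever exceeds $\ell_j$, let $D$ be the finite set enumerated so far, and enumerate $W_{z(D)}$, where $z$ is from Definition 4.

**End definition.**

For $n=0$, step 2 never applies. Put $G_p(j)=\mathrm{Pos}(\beta_j)$ and $G_n(j)=\mathrm{Neg}(\beta_j)$.

If $\ell_j$ is the final value of $k_s(\beta_j)$, then $W^\psi_j=V(\beta_j)$. Otherwise $W^\psi_j\notin\mathcal L$. Thus (C) and (A) give parts (a) and (b) of Definition 3.

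On input $\tau$, let $\gamma=\mathrm{str}(\tau)$. For each successive value $\ell$ of $k_s(\gamma)$, the machine emits the index of $(\gamma,\ell)$. It emits at most $n+1$ conjectures, and its answer is a $\psi$-grammar for $V(\gamma)$.

Suppose $W^\psi_j=L\in\mathcal L$ and $\tau$ fits $(G_p(j),G_n(j),L)$. Then $\beta_j\preceq\gamma\sqsubset V(\beta_j)$, so $V(\gamma)=L$ by (B). This is part (c) of Definition 3. $\square$

The case $n=0$ settles the two questions of [11] about informant.

**Corollary 1.** *$\mathit{CInfGFin}=\mathit{InfBc}$, and hence $\mathit{InfBc}\subseteq\mathit{CInfGEx}$. Moreover, every class in $\mathit{InfBc}$ is contained in an indexable class in $\mathit{PInfGFin}$.*

**Proof.** The equality is Theorem 1 for $n=0$. In that case no $\psi$-grammar is spoiled, and the machine above succeeds for every $j$. So the whole range of $\psi$ belongs to $\mathit{PInfGFin}$. $\square$

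Next, let a revising machine toss coins. It *identifies $\mathcal L$ with probability $p$* if every $L\in\mathcal L$ has good informant examples, not necessarily computable, such that on each fitting sample the answer is correct with probability at least $p$.

**Corollary 2.** *Let $0<p\le1$. A class is identifiable with probability $p$ and at most $n$ mind changes iff it is a union of $\lfloor(n+1)/p\rfloor$ classes in $\mathit{InfBc}$.*

**Proof.** Put $q=\lfloor(n+1)/p\rfloor$. Given a machine, choose one of the $n+1$ positions uniformly, and output the conjecture in that position if it appears. The success probability is at least $p/(n+1)>1/(q+1)$. Apply Theorem 1 with $q-1$ in place of $n$.

Conversely, choose $n+1$ of the $q$ classes uniformly, and run the machine that Theorem 1 provides for their union. For each target, combine the good examples from the finitely many choices that cover it. The success probability is at least $(n+1)/q\ge p$. $\square$

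We finally show that every additional mind change helps, also within the indexable setting of [11].

**Corollary 3.** *For every $n$, some indexable class belongs to $\mathit{CInfGEx}_{n+1}\setminus\mathit{InfGEx}_n$.*

**Proof.** By [19], some class of total recursive functions is a union of $n+2$ behaviourally correctly identifiable classes, but not of $n+1$. The same holds for the class of their graphs and $\mathit{InfBc}$. Indeed, a total function and an informant for its graph can be computed from each other, as can programs for the function and grammars for its graph.

By Corollary 1, enlarge each of the $n+2$ parts to an indexable class in $\mathit{InfBc}$. Take their union and replace each language $L$ by $\{2x\mid x\in L\}$. This replacement preserves the number of $\mathit{InfBc}$-classes needed. The resulting class is indexable and omits $N$, so Theorem 1 applies. $\square$

## 5 Results for good text examples

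We begin with an unbounded number of mind changes. The characterization uses a version of Angluin's tell-tales [1]; see [6] for tell-tale conditions on indexable classes of r.e. languages.

**Definition 6.** A *tell-tale system* for $\mathcal L$ is a set $T$ of pairs $(D,e)$, with $D$ finite, such that

(T1) each $L\in\mathcal L$ has a pair $(D,e)\in T$ with $D\subseteq L=W_e$;

(T2) if $(D,e)\in T$, $L\in\mathcal L$ and $D\subseteq L\subseteq W_e$, then $L=W_e$.

The next theorem shows that, for indexable classes of infinite languages, dropping the computability requirement on either the teacher alone or the learner alone adds no power.

**Theorem 2.** *Let $\mathcal L$ be a class of infinite r.e. languages. The following are equivalent.*

(a) *$\mathcal L\in\mathit{CTxtGEx}$.*

(b) *$\mathcal L\in\mathit{TxtGEx}$.*

(c) *$\mathcal L\in\mathit{TxtEx}[K]$.*

(d) *$\mathcal L\in\mathit{TxtBc}[K]$.*

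(e) *$\mathcal L$ has a $\Sigma^0_3$ tell-tale system.*

*If $\mathcal L$ is indexable, they are also equivalent to*

(f) *$\mathcal L$ satisfies the definition of $\mathit{CTxtGEx}$ with the revising machine replaced by an arbitrary map from samples to answers.*

*Moreover, for any unbounded nondecreasing recursive $f$, the machine in (a) can be chosen to make at most $f(\mathrm{card}(\mathrm{content}(\sigma)))$ mind changes on each sample $\sigma$.*

**Proof.** The implications (a)$\Rightarrow$(b), (a)$\Rightarrow$(f) and (c)$\Rightarrow$(d) are immediate. With the oracle $K$ one can find the answer of a revising machine whenever it exists. Almost all initial segments of a text contain the good examples, so (b) implies (d).

For (d)$\Rightarrow$(e), let $M$ be the oracle learner. Put $(D,e)$ into $T$ iff there is a $\sigma$ with content $D$ such that, for all extensions $\sigma'$ of $\sigma$ and all $d$,
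$$\mathrm{content}(\sigma')\subseteq W_e\ \text{ and }\ M(\sigma')=d\quad\text{imply}\quad W_d=W_e.$$
Failure of this implication is r.e. in $K$, so $T$ is $\Sigma^0_3$. Lemma 1 gives (T1). For (T2), continue $\sigma$ to a text for $L\subseteq W_e$. On some extension of $\sigma$ in this text, $M$ outputs a grammar for $L$. Hence $L=W_e$.

For (f)$\Rightarrow$(e), let $t$ translate $\psi$-grammars into grammars, and put
$$T=\{(G_p(j),t(j))\mid W^\psi_j\in\mathcal L\}.$$
This set is $\Sigma^0_3$ because $\mathcal L$ is indexable, and (T1) is clear. Suppose $W^\psi_j\in\mathcal L$ and $G_p(j)\subseteq L\subseteq W^\psi_j$, where $L=W^\psi_i\in\mathcal L$. The sample $G_p(i)\cup G_p(j)$ fits both languages, so they are equal. This is (T2).

Now assume (e). There is a recursive $h$ such that $(D,e)\in T$ iff $W_{h(D,e,w)}$ is infinite for some $w$ [17]. For $c=\langle D,e,w\rangle$, put
$$D_c=D,\qquad B_c=\bigcup\{W_{e,s}\mid s\le\mathrm{card}(W_{h(D,e,w)})\}.$$
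The sets $B_c$ are uniformly r.e. By (T1), every $L\in\mathcal L$ has a $c$ with $D_c\subseteq L\subseteq B_c$. For any such $c=\langle D,e,w\rangle$, the set $B_c$ is infinite. Hence $B_c=W_e$ and $(D,e)\in T$, and (T2) gives $B_c=L$. Let $c_L$ be the least such $c$.

Using $K$, output a fixed grammar for $B_c$, where $c\le|\sigma|$ is least with $D_c\subseteq\mathrm{content}(\sigma)\subseteq B_c$, and output 0 if there is none. On a text for $L$, this $c$ converges to $c_L$. This proves (c).

For (a), fix $f$. The $\psi$-grammars are the pairs $\langle c,G\rangle$ with $G$ finite, and $G_p(\langle c,G\rangle)=G$.

**Definition of $W^\psi_{\langle c,G\rangle}$.**

1. Enumerate nothing until it is verified that $c\le f(\mathrm{card}(G))$ and $D_c\subseteq G\subseteq B_c$.
2. Then enumerate $B_c$, but stop forever on finding a $c'<c$ with $D_{c'}\subseteq B_c$ and $G\subseteq B_{c'}$.

**End definition.**

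For $L\in\mathcal L$, choose a finite $G\subseteq L$ that contains $D_{c_L}$, satisfies $f(\mathrm{card}(G))\ge c_L$, and contains an element of $L\setminus B_{c'}$ for each $c'<c_L$ with $D_{c'}\subseteq L$. Then $\langle c_L,G\rangle$ is a $\psi$-grammar for $L$.

On a sample with content $S$, the machine enumerates all $c\le f(\mathrm{card}(S))$ with $D_c\subseteq S\subseteq B_c$. It emits $\langle c,S\rangle$ whenever $c$ is smaller than all numbers found before. This respects the bound on mind changes.

Suppose $W^\psi_{\langle c,G\rangle}=L\in\mathcal L$ and $G\subseteq S\subseteq L$. Since $L$ is infinite, step 1 succeeds and step 2 never stops, so $B_c=L$. The machine therefore finds $c$. It finds no $c'<c$, because such a $c'$ would stop step 2. Its answer is $\langle c,S\rangle$. As $G\subseteq S\subseteq B_c$, this grammar also passes step 1 and never stops. So it enumerates $L$. $\square$

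In particular, every $\mathit{TxtBc}$-identifiable class of infinite languages belongs to $\mathit{CTxtGEx}$. The next theorem shows that infinitude cannot be dropped, and answers the remaining question of [11] negatively. Its proof relativizes to $K$ the familiar argument against set-driven learners [18,8]; compare Theorem 1 (b) of [11].

**Theorem 3.** *Some indexable class belongs to $\mathit{TxtBc}$ and to $\mathit{TxtEx}[K]$, but not to $\mathit{TxtGEx}$, and hence not to $\mathit{CTxtGEx}$.*

**Proof.** Let $M_0,M_1,\ldots$ list the revising machines. Put $C_i=\{\langle i,x\rangle\mid x\in N\}$ and $C_{i,m}=\{\langle i,x\rangle\mid x\le m\}$.

Using $K$, dovetail a search for an $m$ such that $M_i$ has an answer on $C_{i,m}$ and that answer enumerates $\langle i,m+1\rangle$. Let $m_i$ be the first value found, if any. Let $\mathcal L$ consist of all $C_i$, together with $C_{i,m_i}$ whenever $m_i$ is defined.

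If $M_i$ learns $C_i$ from good text examples, then $m_i$ is defined. But $M_i$ then fails for the language $C_{i,m_i}$ on the sample consisting of that entire language. This sample contains any possible good examples. Thus $\mathcal L\notin\mathit{TxtGEx}$.

Since $i\mapsto m_i$ is partial recursive in $K$, there is a recursive predicate $Q$ with
$$m_i=m\quad\text{iff}\quad(\exists w)(\forall t)\,Q(i,m,w,t).$$
Let $A_{i,m,s}=C_{i,m}$ if $(\exists w\le s)(\forall t)\,Q(i,m,w,t)$, and let $A_{i,m,s}=C_i$ otherwise. Failure of this condition is r.e., so the sets $A_{i,m,s}$ are uniformly r.e. They are exactly the members of $\mathcal L$, which is therefore indexable.

On a sample $\sigma$ with nonempty content in $C_i$, let $m$ be the largest second coordinate seen, and conjecture $A_{i,m,|\sigma|}$. On a text for $C_i$, this is correct whenever $m$ differs from $m_i$ or $m_i$ is undefined. On a text for $C_{i,m_i}$, it is correct once $m=m_i$ and $|\sigma|$ is large. Hence $\mathcal L\in\mathit{TxtBc}$.

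Finally, a learner with oracle $K$ conjectures $C_{i,m_i}$ if the search finds $m_i$ within $|\sigma|$ steps and the data lie in that set. Otherwise it conjectures $C_i$. This shows $\mathcal L\in\mathit{TxtEx}[K]$. $\square$

One might expect Theorem 1 to carry over to text for those classes that are learnable from good text examples at all. Our last theorem rules this out.

**Theorem 4.** *There is a class of infinite r.e. languages that belongs to $\mathit{CTxtGEx}$ and is a union of two classes in $\mathit{TxtBc}$, but belongs to $\mathit{TxtGEx}_n$ for no $n$.*

**Proof.** For each $i=\langle e,n\rangle$ we construct one language $L_i$. Let $M$ be the revising machine $M_e$, cut off after $n+1$ conjectures.

The construction for $i$ draws numbers $\langle i,c,x\rangle$ with strictly increasing $x$. A number drawn later is *younger*. For $c\in\{0,1\}$ the number is a *name of colour $c$*, and for $c=2$ it is a *marker*. For each name $a$ we enumerate a set $X_a$. We use the following recursive procedure, where $r\ge1$ and $D$ is finite.

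**Procedure $\mathrm{Run}(r,D)$.** Draw a name $a$ of colour $r\bmod2$, and enumerate $D\cup\{a\}$ into $X_a$. Then perform rounds $t=1,2,\ldots$ as follows.

1. If $r>1$, call $\mathrm{Run}(r-1,X_a)$ with the current finite set $X_a$. If it returns $(S,y)$, add $S$ to $X_a$. Then *absorb* all names $b$ of the colour of $a$ that were drawn during that call and before $y$. This means: add their sets $X_b$ to $X_a$, and keep each of them equal to $X_a$ from then on.
2. Draw a marker and add it to $X_a$.
3. Simulate $M$ for $t$ steps on every $S$ with $D\subseteq S\subseteq X_a$. Look for an $S$ on which $M$ has made at least $r$ conjectures, the latest of which enumerates within $t$ steps a marker $y$ such that
   - $y$ was drawn in step 2 of the present call, and
   - $y$ is younger than every element of $S$.

   If there is such a pair, return the first such $(S,y)$.

**End procedure.**

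Start with $\mathrm{Run}(n+2,\emptyset)$. This call never returns, because $M$ makes at most $n+1$ conjectures. The calls that never return form a chain. Take the last one, $\mathrm{Run}(r,D)$, and let $a$ be its name. All its subcalls return, so it performs infinitely many rounds.

Put $L_i=X_a$, an infinite set, and let $\mathcal L=\{L_i\mid i\in N\}$. Every other call performs finitely many rounds. Hence each set $X_b$ in the construction for $i$ is either finite or equal to $L_i$.

*Claim 1.* If a direct subcall of $\mathrm{Run}(r,D)$ returns $(S,y)$, then $S\subseteq L_i$ and $y\notin L_i$.

The inclusion holds by step 1, and $y\notin S$ by step 3. Let $b$ be absorbed on this return. The subcall's own name has the other colour, so $b$ was drawn in a deeper call. That call ended before $y$ was drawn, and $X_b$ has not changed since. So $y\notin X_b$, and $y$ is outside $X_a$ after the absorption. Later rounds use only the current $X_a$ and newly drawn numbers. Thus $y$ never enters $X_a$.

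*Claim 2.* $M$ does not learn $L_i$ from good text examples.

Suppose it does, with good examples $G$. We first find a finite $S$ with $G\cup D\subseteq S\subseteq L_i$ on which $M$ makes at least $r$ conjectures.

For $r=1$, take $S=G\cup D$. For $r>1$, take the pair $(S,y)$ returned by a direct subcall that starts after $G$ has entered $X_a$. On $S$, some conjecture in position at least $r-1$ enumerates $y$. By Claim 1 it is wrong, so a further conjecture follows.

The answer of $M$ on $S$ enumerates $L_i$. In particular, it enumerates markers from step 2 of $\mathrm{Run}(r,D)$ that are younger than all of $S$. So this call eventually returns, a contradiction.

By Claim 2, $\mathcal L\notin\mathit{TxtGEx}_n$ for every $n$.

*Claim 3.* $\mathcal L$ is a union of two classes in $\mathit{TxtBc}$.

Every number newly added to $X_a$ in step 1 was drawn during the relevant subcall and before its marker $y$. So every name in $L_i$ that is younger than $a$ and has the colour of $a$ is absorbed, and its set equals $L_i$. For $c\in\{0,1\}$, let the $c$-th learner conjecture $X_b$, where $b$ is the youngest name of colour $c$ seen so far. The learner for the colour of $a$ is correct as soon as $a$ has appeared.

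Finally, consider the pairs consisting of $\{b\}$ and a fixed grammar for $X_b$, for all names $b$ with $X_b$ infinite. They form a $\Pi^0_2$ set. It is a tell-tale system for $\mathcal L$, since the languages $L_i$ are pairwise disjoint and every infinite $X_b$ is one of them. By Theorem 2, $\mathcal L\in\mathit{CTxtGEx}$. $\square$

## 6 Concluding remarks

For good informant examples, the gap between finite and limit identification contains the whole team hierarchy, with one level for each mind change. A class learnable with $n$ mind changes splits into $n+1$ classes learnable with none. Conversely, any $n+1$ such classes can be joined at the cost of $n$ mind changes. For good text examples and infinite languages, limit identification has the power of the halting oracle, but team size no longer bounds the mind changes.

Some questions remain. For $n\ge1$, we obtained computable good informant examples only for spoilable classes, and we do not know whether this condition is necessary. We have no characterization of $\mathit{CTxtGEx}$ for classes that contain finite languages, or of its bounded levels. Finally, we do not claim that the class in Theorem 4 is indexable, and it would be interesting to have an indexable example.

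## References

[1] D. Angluin, Inductive inference of formal languages from positive data, *Information and Control* **45** (1980) 117–135.

[2] L. Blum and M. Blum, Toward a mathematical theory of inductive inference, *Information and Control* **28** (1975) 125–155.

[3] J. Case and C. Lynes, Machine inductive inference and language identification, in: *Proc. 9th ICALP*, Lecture Notes in Computer Science, Vol. 140 (Springer, 1982) 107–115.

[4] M. Charikar, C. Pabbaraju and A. Tewari, A characterization of list language identification in the limit, arXiv:2511.04103, 2025.

[5] R. Daley and B. Kalyanasundaram, Probabilistic and pluralistic learners with mind changes, in: *Proc. MFCS 1992*, Lecture Notes in Computer Science, Vol. 629 (Springer, 1992).

[6] D. de Jongh and M. Kanazawa, Angluin's theorem for indexed families of r.e. sets and applications, in: *Proc. 9th Annual Conference on Computational Learning Theory* (ACM Press, 1996) 193–204.

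[7] R. Freivalds, E.B. Kinber and R. Wiehagen, On the power of inductive inference from good examples, *Theoretical Computer Science* **110** (1993) 131–144.

[8] M.A. Fulk, Prudence and other conditions on formal language learning, *Information and Computation* **85** (1990) 1–11.

[9] E.M. Gold, Language identification in the limit, *Information and Control* **10** (1967) 447–474.

[10] S.A. Goldman and H.D. Mathias, Teaching a smarter learner, *Journal of Computer and System Sciences* **52** (1996) 255–267.

[11] S. Jain, S. Lange and J. Nessel, On the learnability of recursively enumerable languages from good examples, *Theoretical Computer Science* **261** (2001) 3–29.

[12] D. Kirkpatrick, H.U. Simon and S. Zilles, Optimal collusion-free teaching, in: *Proc. 30th International Conference on Algorithmic Learning Theory*, 2019; extended version arXiv:1903.04012.

[13] T. Kötzing, M. Schirneck and K. Seidel, Normal forms in semantic language identification, in: *Proc. 28th International Conference on Algorithmic Learning Theory*, 2017.

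[14] S. Lange, J. Nessel and R. Wiehagen, Learning recursive languages from good examples, *Annals of Mathematics and Artificial Intelligence* **23** (1998) 27–52.

[15] N. Mohrin, *Behaviorally Correct Learning from Informants*, Bachelor's thesis, Universität Potsdam, 2022; arXiv:2503.17572.

[16] L. Pitt, Probabilistic inductive inference, *Journal of the ACM* **36** (1989) 383–433.

[17] H. Rogers, *Theory of Recursive Functions and Effective Computability* (McGraw-Hill, New York, 1967).

[18] G. Schäfer-Richter, *Über Eingabeabhängigkeit und Komplexität von Inferenzstrategien*, Dissertation, RWTH Aachen, 1984.

[19] C.H. Smith, The power of pluralism for automatic program synthesis, *Journal of the ACM* **29** (1982) 1144–1165.
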